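\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Etest}{\mathcal{E}_{\mathrm{test}}}
\newcommand{\Etrain}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Learning Curves for Diffusion Models\\ with Random Features Score and Manifold Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

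\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of George and Macris for the high-dimensional test and train errors of denoising score matching with a random features score and hidden manifold data. Their derivation rests on an entrywise Gaussian equivalence estimate, which they establish for polynomial non-linearities by a cumulant expansion. We avoid this estimate. We write the squared Frobenius error of the linearized feature covariance using two independent samples and average over the weights first, after which Mehler's formula applies exactly. A leave-one-out lemma, proved here, then gives the learning curves. The argument covers Lipschitz non-linearities, and it also shows that both errors concentrate and that the self-consistent system has a unique positive solution. We correct two misprints in the original statement.
\end{abstract}

\section{Introduction}
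\subsection{Generative modelling}
A diffusion model produces samples by reversing a process that gradually turns data into noise \citep{song2021}. The reversal requires the score of the noised distribution, which is fitted to the data by denoising score matching (DSM) \citep{vincent2011}. How many samples this takes depends on the score model and on the geometry of the data. \citet{gm2026} gave an exact answer for a random features neural network (RFNN) trained on the hidden manifold model, with all dimensions growing proportionally. Their main theorem expresses the limiting test and train errors through four scalar equations. The purpose of this paper is to prove that theorem by elementary means.

\subsection{Context of This Work}
The difficulty lies in the second moments of the features. At fixed weights the pre-activations are not Gaussian. A central limit theorem with error $d^{-1/2}$ does not help, since that is the size of the off-diagonal entries to be computed. \citet{gm2026} therefore formulate a Claim that each such entry matches its Gaussian counterpart up to $O(d^{-1+\epsilon})$. Their proof of the Claim combines interpolation, a cumulant expansion, a diagram formula and hypercontractivity, and it is restricted to polynomial non-linearities. The theorem, however, concerns Lipschitz functions, and a Lipschitz polynomial is affine. In the stated generality the original argument is thus conditional on the Claim. We know of no other proof.

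Our starting point is that \emph{the pre-activations are exactly Gaussian if one fixes the samples and lets the weights vary}. The theorem only needs the second moments in normalized Frobenius norm, and for that norm the two averages can be exchanged.

\subsection{Our Contributions}
\begin{enumerate}
\item We linearize all the population moments of the features with one short lemma (Lemma~\ref{lem:moments}), valid for Lipschitz functions. We neither use nor prove the entrywise Claim.
\item We deduce the learning curves (Theorem~\ref{thm:main}). The only results we quote are Mehler's formula, the Gaussian Poincar\'e inequality and the bound on the norm of a Gaussian matrix.
\item The same proof gives convergence in $L^1$, hence the concentration left open by \citet{gm2026}. A convexity argument removes their hypothesis that a differentiable solution exists.
\end{enumerate}
The original statement contains two misprints and does not say which solution of the system is meant. Sec.~\ref{sec:discussion} explains these three points.

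\subsection{Related Works}
The reduction of both errors to one trace $K(q,z)$ is due to \citet{gvm2025} and \citet{gm2026}. From the latter we also take the plan of computing $K$ with three deterministic equivalents. Later work on random features diffusion models states Gaussian equivalence as an assumption \citep{gm2026b,kim2026}. For that principle in supervised learning, see \citet{goldt2020} and \citet{hu2023}, and for deep features with odd activations see \citet{bosch2023}. Averaging features over perturbations of each sample also occurs in the study of data augmentation \citep{morisset2026}.

The linearized covariance of multilayer features was derived heuristically by \citet{cui2023} and discussed as a conjecture by \citet{schroder2023}. \citet{schroder2024} treat up to two layers by Wiener chaos methods. Their error bound is sharper than ours, but they assume exactly centered features, which need not hold here. The kernel estimate \eqref{eq:kernel} and the propagation of near-orthogonality through a layer are versions of estimates of \citet{fan2020}; see also \citet{elkaroui2010}. Identity \eqref{eq:replica} is the usual two-replica computation of spin glass theory, and is also the kernel formula for the norm of a cross-covariance \citep{gretton2005}. What we add is the use of this identity to pass from kernel estimates to the population covariance.

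Lemma~\ref{lem:equiv} is a variant of a known result, and its proof follows the classical leave-one-out method \citep{bai2008,yaskov2015,louart2018,couillet2022}. The logarithmic change of variables in Appendix~\ref{app:solution} comes from geometric programming \citep{boyd2004}.

\section{Preliminaries}
Throughout, $d\to\infty$ while $\psi_D=D/d$, $\psi_n=n/d$ and $\psi_p=p/d$ are fixed positive numbers. We absorb the factors $D^{-1/2}$ and $d^{-1/2}$ of \citet{gm2026} into the matrices $M$ and $W$.

\paragraph{Diffusion Models}
Fix a time $t>0$ and put $a=e^{-t}$, $h=1-a^2$. The forward process sends a data point $x\in\R^d$ to $y=ax+\sqrt h\,\eta$, with independent noise $\eta\sim\cN(0,I_d)$.

\paragraph{Score model: Random Features Neural Network}
The score at $y$ is modelled by $A\varphi/\sqrt p$, where
\[
\varphi=\varphi(x,\eta)=\varrho(Wy).
\]
The matrix $W\in\R^{p\times d}$ has i.i.d.\ $\cN(0,1/d)$ entries, $\varrho$ is applied to each coordinate, and only $A\in\R^{d\times p}$ is trained.

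\paragraph{Data Model: Hidden Manifold Model}
A data point is $x=\sigma(M\xi)$, where $\xi\sim\cN(0,I_D)$ and $M\in\R^{d\times D}$ has i.i.d.\ $\cN(0,1/D)$ entries \citep{goldt2020}. The training points are $x_i=\sigma(M\xi_i)$ for $n$ independent copies $\xi_i$ of $\xi$. All these Gaussian variables are independent.

\paragraph{Notation}
We call $(M,W)$ the \emph{weights} and $(\xi,\eta,\eta')$ a \emph{sample}, where $\eta'$ is an independent copy of $\eta$. A tilde marks a quantity computed from a second, independent sample and the same weights. The bracket $\av{\cdot}$ averages over samples at fixed weights, and $\E$ averages over everything. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ do not depend on $d$.

Limits are in probability unless stated otherwise. By Markov's inequality, a non-negative variable tends to zero whenever a conditional expectation of it does. For matrices with dimensions proportional to $d$, we say that $A$ is \emph{bounded} if $\|A\|=O_P(1)$, and we write
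\[
A\approx B\quad\text{if}\quad \|A-B\|_F/\sqrt d\to0 .
\]
This relation survives multiplication by bounded matrices. For square matrices it implies $\frac1d\tr(A-B)\to0$.

\paragraph{Gaussian facts}
Let $f_j$, $j\ge0$, be the coefficients of a function $f$ in the orthonormal Hermite basis. Thus $f_0=\E f(g)$ and $f_1=\E\, gf(g)$ for $g\sim\cN(0,1)$. We use three standard results.
\begin{itemize}
\item \emph{Mehler's formula} \citep{janson1997}. If $g,\tilde g$ are jointly Gaussian and standard, with correlation $\theta$, then $\E f(g)k(\tilde g)=\sum_j\theta^jf_jk_j$ for square-integrable $f,k$.
\item \emph{Poincar\'e's inequality} \citep{blm2013}. If $g$ is a standard Gaussian vector and $F$ is locally Lipschitz and square-integrable, then $\Var F(g)\le\E|\nabla F(g)|^2$.
\item \emph{Norms} \citep{vershynin2018}. Each moment of $\|M\|$ and $\|W\|$ is bounded uniformly in $d$.
\end{itemize}

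\section{Main Results}
Fix $\lambda>0$ and let $\hat A$ minimize the regularized DSM loss
\begin{equation}\label{eq:loss}
\cL(A)=\frac1{dn}\sum_{i=1}^n\E_\eta\Big|\sqrt{h/p}\,A\varphi(x_i,\eta)+\eta\Big|^2+\frac{h\lambda}{dp}\|A\|_F^2 .
\end{equation}

\subsection{Evaluation Metrics: Test and Train Errors}
The quantities of interest are the random variables
\[
\Etest=\frac1d\Big\langle\Big|\sqrt{h/p}\,\hat A\varphi+\eta\Big|^2\Big\rangle,\qquad
\Etrain=\frac1{dn}\sum_{i=1}^n\E_\eta\Big|\sqrt{h/p}\,\hat A\varphi(x_i,\eta)+\eta\Big|^2 .
\]

\subsection{Test and Train Errors for the Optimal RFNN Score}
\begin{assumption}\label{ass}
The functions $\varrho$ and $\sigma$ are Lipschitz, with mean $0$ and variance $1$ under $\cN(0,1)$. Their first Hermite coefficients are denoted by $\mu_1$ and $\nu_1$.
\end{assumption}

Let $c(\gamma)=\sum_j\varrho_j^2\gamma^j$, which is $\E\varrho(g)\varrho(\tilde g)$ at correlation $\gamma$, and put
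\[
v^2=c(a^2)-a^2\mu_1^2=\sum_{j\ge2}\varrho_j^2a^{2j},\qquad
s^2=1-c(a^2)-h\mu_1^2=\sum_{j\ge2}\varrho_j^2(1-a^{2j}).
\]
Both numbers are non-negative, and $s^2+v^2=1-\mu_1^2$.

\begin{definition}
Two vectors $y,y'\in\R^N$, functions of the weights and of a sample, form a \emph{$\gamma$-pair} if the Gram matrix of $(y,y',\tilde y,\tilde y')/\sqrt N$ differs by $O(d^{-1/2})$ in $L^4$ from the block diagonal matrix with two blocks $\left(\begin{smallmatrix}1&\gamma\\ \gamma&1\end{smallmatrix}\right)$.
\end{definition}

The $L^4$ norm includes the average over the weights, which makes the condition easy to verify. The next lemma needs no other information about the law of $(y,y')$.

\begin{lemma}\label{lem:moments}
Let $Z\in\R^{m\times N}$ be one of the matrices $M,W$, and let $f$ be Lipschitz with $f_0=0$. Let $(y,y')$ be a $\gamma$-pair in $\R^N$, and let $b$ be a square-integrable vector, also a function of the weights and the sample, with $\E(b\cdot\tilde b)^2=O(d)$. If $y,y',b$ do not depend on $Z$, then
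\begin{align}
\av{f(Zy)b^T}&\approx f_1Z\av{yb^T},\label{eq:lin1}\\
\av{f(Zy)f(Zy')^T}&\approx f_1^2Z\av{yy'^T}Z^T+\beta I_m,\qquad \beta=\sum_{j\ge2}f_j^2\gamma^j .\label{eq:lin2}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:moments}. To state the theorem, we attach to parameters $(q,z)$ and unknowns $\zeta_1,\dots,\zeta_4$ the abbreviations
\begin{gather*}
\chi=1+a^2\mu_1^2\zeta_1+v^2\zeta_2,\qquad
\kappa_1=a^2\Big(\frac{\mu_1^2}\chi+q\Big),\qquad
\kappa_2=h(\mu_1^2+q),\\
\kappa_3=s^2+\frac{v^2}\chi-z,\qquad
\omega=\frac{\kappa_3(1+\zeta_3)}{\psi_p},\qquad
\cK=\frac{\psi_D\zeta_4}{\nu_1^2\kappa_1}.
\end{gather*}
As in the original statement, $\cK$ is defined at $q=0$ only when $\mu_1\nu_1\ne0$.

\begin{theorem}[\citealp{gm2026}, with the corrections of Sec.~\ref{sec:discussion}]\label{thm:main}
Let Assumption~\ref{ass} hold with $\mu_1\nu_1\neq0$. For all $q\ge0$ and $z<0$, the system
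\begin{subequations}\label{eq:system}
\begin{align}
\psi_n\kappa_1\zeta_1+(\kappa_2+\omega)\cK&=1,\label{eq:a}\\
\frac{1+\zeta_3}{\psi_p}\,(1-\omega\cK)&=\zeta_3,\label{eq:b}\\
\psi_n\kappa_1\zeta_1+\kappa_2\cK+\psi_n\kappa_3\zeta_2&=\psi_p,\label{eq:c}\\
\Big(\frac{\nu_1^2\kappa_1}{1+\zeta_4}+(1-\nu_1^2)\kappa_1+\kappa_2+\omega\Big)\cK&=1\label{eq:d}
\end{align}
\end{subequations}
has exactly one solution with all $\zeta_i>0$. This solution extends analytically to a neighborhood of $(0,-\lambda)$. With $\cK$ and its derivatives evaluated on it at $(q,z)=(0,-\lambda)$,
\begin{align}
\Etest&\to1-2h\mu_1^2\cK-h\mu_1^4\,\partial_q\cK+h\mu_1^2(1-\mu_1^2)\,\partial_z\cK,\label{eq:test}\\
\Etrain&\to1-h\mu_1^2\cK-\lambda h\mu_1^2\,\partial_z\cK\label{eq:train}
\end{align}
in $L^1$. In particular, $\E\,\Etest$ and $\E\,\Etrain$ have these limits.
\end{theorem}

\begin{proof}[Proof Outline]
Lemma~\ref{lem:moments}, applied to $M$ and then to $W$, gives the population moments of the features. The empirical second moment splits into a sample covariance of noise-averaged features and an average of noise covariances. The latter obeys the ordinary law of large numbers. Both errors are then functions of one resolvent trace $K(q,z)$ and its derivatives. Finally, we fix the positive solution of \eqref{eq:system} and check that $K\to\cK$ by averaging over $M$, over $W$ and over the training set. Each of the four equations is used once. Appendix~\ref{app:main} gives the full proof.
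\end{proof}

\subsection{Discussion}\label{sec:discussion}
\paragraph{Relation to the original statement}
Multiplying \eqref{eq:a} by $\kappa_1$ and expanding the abbreviations gives the four equations of \citet{gm2026}, in the same order. Our statement departs from theirs in three places, and in each it follows their own derivation.
\begin{enumerate}
\item Their theorem prints $v^2=1-\mu_1^2$, while their Appendix~B defines $v^2=c(a^2)-a^2\mu_1^2$. The two differ by $s^2$, which is positive for non-linear $\varrho$. As a check, \eqref{eq:u} below gives $\cK(0,z)/\psi_p\to(\mu_1^2+s^2+v^2-z)^{-1}$ as $\psi_p\to0$. Only the second value yields $(1-z)^{-1}$, the resolvent of a single feature of unit variance.
\item Their third equation prints $h\mu_1^2+q$ in place of $\kappa_2=h(\mu_1^2+q)$. The identity from which they obtain that equation has $\kappa_2$.
\item They speak of ``a solution'', and their proof constructs the $\zeta_i$ as positive traces. Positivity cannot be dropped. Let $\varrho$ and $\sigma$ be the identity, $\psi_D=\psi_n=\psi_p=1$, $h=\frac12$ and $\lambda=\frac94$. Then $\zeta=(-4,-\frac43,-\frac43,-2)$ is a non-degenerate solution at $(0,-\lambda)$ of either version of the system. Along its branch at $q=0$ we have $\cK=2\chi(\chi-1)$ and $-z=(1/\chi-\cK/2)^2/\cK$. At $\chi=-1$ this gives $\cK=4$ and $\partial_z\cK=16$, so \eqref{eq:train} would predict a train error of $-19$.
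\end{enumerate}

\paragraph{Where the proof is simpler}
Lemma~\ref{lem:moments} replaces the central limit theorem and the whole of Appendices C.1--C.3 of \citet{gm2026}. The law of total covariance replaces their entrywise expansions of the empirical moments. Since the solution of \eqref{eq:system} is fixed in advance, the scalars $\kappa_i$ are deterministic throughout, and no concentration or stability analysis of the coupled system is needed.

\section{Conclusion and Future Work}
The learning curves of \citet{gm2026} follow from second moment computations once the Gaussian weights are averaged before the data. Lemma~\ref{lem:moments} sees its input only through a $4\times4$ Gram matrix, so it is natural to try it on deeper data and score models. It gives nothing as fine as the entrywise Claim, which this paper leaves open for general non-linearities.

\appendix
\section{Learning the score function using RFNN}
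The loss \eqref{eq:loss} is quadratic in $A$, with coefficients
\[
U=\frac1n\sum_{i=1}^n\E_\eta\big[\varphi(x_i,\eta)\varphi(x_i,\eta)^T\big],\qquad
V=\frac1n\sum_{i=1}^nV_i,\qquad V_i=\E_\eta\big[\varphi(x_i,\eta)\eta^T\big].
\]
Its minimizer satisfies $\sqrt{h/p}\,\hat A=-X^T$, where $X=(U+\lambda I)^{-1}V$. Expanding the squares and using $UX=V-\lambda X$, we get
\begin{equation}\label{eq:errors}
\begin{aligned}
\Etest&=1-\tfrac2d\tr X^T\av{\varphi\eta^T}+\tfrac1d\tr X^T\av{\varphi\varphi^T}X,\\
\Etrain&=1-\tfrac1d\tr X^TV-\tfrac\lambda d\tr X^TX .
\end{aligned}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The assertions about the positive solution are proved in Appendix~\ref{app:solution}. For the limits we use Lemma~\ref{lem:moments} and the following lemma, proved in Appendix~\ref{app:equiv}.

\begin{lemma}\label{lem:equiv}
Let $m,N$ be proportional to $d$. Let $A,S,B$ be bounded $m\times m$ matrices, measurable for a $\sigma$-field $\cF$, with $S\succeq0$ and $A\succeq\alpha I$ for a constant $\alpha>0$. Given $\cF$, let $\phi_1,\dots,\phi_N$ be i.i.d.\ copies of an $\ell$-Lipschitz function of a standard Gaussian vector, where $\ell=O_P(1)$ is $\cF$-measurable and $\E[\phi_1\phi_1^T\mid\cF]\approx S$. For a constant $\zeta\ge0$ put
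\[
G=\Big(A+\frac1N\sum_{i=1}^N\phi_i\phi_i^T\Big)^{-1},\qquad \bar G=\Big(A+\frac S{1+\zeta}\Big)^{-1}.
\]
If $\frac1N\tr S\bar G\to\zeta$, then $\frac1N\tr B(G-\bar G)\to0$.
\end{lemma}

\paragraph{I. Population moments.}
We use the elementary fact that the average of $N$ centered i.i.d.\ variables has fourth moment at most $3N^{-2}$ times that of one term. It shows that $(\xi,\xi)$ is a $1$-pair. Hence \eqref{eq:lin2} with $Z=M$ gives
\[
\av{xx^T}\approx\cC:=\nu_1^2MM^T+(1-\nu_1^2)I_d .
\]

Next we check that $y=ax+\sqrt h\,\eta$ and $y'=ax+\sqrt h\,\eta'$ form an $a^2$-pair. Given $\xi$ and $\tilde\xi$, the $d$ quadruples $(y_j,y_j',\tilde y_j,\tilde y_j')$ are i.i.d., because the rows of $M$ are. Their unconditional moments are bounded. So the normalized Gram matrix is within $O(d^{-1/2})$ in $L^4$ of its conditional mean. In the notation of Appendix~\ref{app:moments}, the entries of this mean are
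\[
a^2k_\sigma(\xi,\xi)+h\ \text{ for }(y,y),(y',y'),\qquad
a^2k_\sigma(\xi,\xi)\ \text{ for }(y,y'),
\]
likewise for the second sample, and $a^2k_\sigma(\xi,\tilde\xi)$ between the two samples. By \eqref{eq:diag} and \eqref{eq:kernel}, they differ from $1$, $a^2$ and $0$ by at most $C(\Delta+\Delta^2)$, where $\Delta=\Delta(\xi,\tilde\xi)$ is $O(d^{-1/2})$ in $L^8$. Thus $(y,y')$ is an $a^2$-pair, and consequently $(y,y)$ is a $1$-pair.

We have $\av{y\eta^T}=\sqrt h\,I_d$, $\av{yy'^T}\approx a^2\cC$ and $\av{yy^T}\approx\Sigma:=a^2\cC+hI_d$. The noise-averaged feature $\bar\varphi(x)=\E_\eta\varphi(x,\eta)$ satisfies $\av{\bar\varphi\bar\varphi^T}=\av{\varrho(Wy)\varrho(Wy')^T}$. Lemma~\ref{lem:moments} with $Z=W$ and $b=\eta$ therefore gives
\begin{equation}\label{eq:pop}
\begin{aligned}
\av{\varphi\eta^T}&\approx\sqrt h\,\mu_1W,\\
\av{\varphi\varphi^T}&\approx\mu_1^2W\Sigma W^T+(1-\mu_1^2)I_p,\\
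\av{\bar\varphi\bar\varphi^T}&\approx\Omega:=a^2\mu_1^2W\cC W^T+v^2I_p .
\end{aligned}
\end{equation}

\paragraph{II. Empirical moments.}
Put $\hat\Omega=\frac1n\sum_i\bar\varphi(x_i)\bar\varphi(x_i)^T$ and $\Gamma_i=\Cov_\eta\varphi(x_i,\eta)$, so that $U=\hat\Omega+\frac1n\sum_i\Gamma_i$. Poincar\'e's inequality gives $\|\Gamma_i\|\le C\|W\|^2$, and Cauchy--Schwarz gives $\|V_i\|^2\le\|\Gamma_i\|$. At fixed weights the $\Gamma_i$ are i.i.d., with mean $\Gamma=\av{\varphi\varphi^T}-\av{\bar\varphi\bar\varphi^T}$. Hence
\[
\E\Big[\Big\|\frac1n\sum_i\Gamma_i-\Gamma\Big\|_F^2\,\Big|\,M,W\Big]\le\frac{Cp}n\|W\|^4=O_P(1).
\]
The same argument applies to the $V_i$, whose mean is $\av{\varphi\eta^T}$. By \eqref{eq:pop},
\begin{equation}\label{eq:emp}
V\approx\sqrt h\,\mu_1W,\qquad U\approx U_0:=\hat\Omega+h\mu_1^2WW^T+s^2I_p .
\end{equation}

For $q\ge0$ and $z<0$ define
\[
R(q,z)=(U_0+qW\Sigma W^T-zI_p)^{-1},\qquad K(q,z)=\tfrac1d\tr W^TR(q,z)W,
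\]
so that $\partial_qK=-\frac1d\tr W^TRW\Sigma W^TRW$ and $\partial_zK=\frac1d\tr W^TR^2W$. Since $U,U_0\succeq0$, the matrix $X$ is bounded, and the resolvent identity gives $X\approx\sqrt h\,\mu_1R(0,-\lambda)W$. In \eqref{eq:errors} we first replace the moment matrices by their bounded approximations \eqref{eq:pop} and \eqref{eq:emp}, and then replace $X$. At $(q,z)=(0,-\lambda)$ this yields
\begin{equation}\label{eq:reduced}
\begin{aligned}
\Etest&=1-2h\mu_1^2K-h\mu_1^4\,\partial_qK+h\mu_1^2(1-\mu_1^2)\,\partial_zK+o_P(1),\\
\Etrain&=1-h\mu_1^2K-\lambda h\mu_1^2\,\partial_zK+o_P(1).
\end{aligned}
\end{equation}

\paragraph{III. The limit of $K$.}
Fix $q\ge0$, $z<0$ and the positive solution of \eqref{eq:system}. Then $\kappa_1,\kappa_2,\kappa_3,\omega$ are positive constants. Put
\[
\Theta=\kappa_1\cC+\kappa_2I_d,\qquad H=(\Theta+\omega I_d)^{-1},\qquad \bar R=(W\Theta W^T+\kappa_3I_p)^{-1}.
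\]
These matrices are bounded, and so is $\Theta^{-1}$.

\medskip\noindent\textbf{(i) Averaging over $M$.}
Apply Lemma~\ref{lem:equiv} to the $D$ columns of $(D\nu_1^2\kappa_1)^{1/2}M$, with $\cF$ trivial and
\[
S=\nu_1^2\kappa_1I_d,\qquad A=\big((1-\nu_1^2)\kappa_1+\kappa_2+\omega\big)I_d,\qquad\zeta=\zeta_4 .
\]
Here $G=H$. By \eqref{eq:d} we have $\bar G=\cK I_d$, so $\frac1D\tr S\bar G=\zeta_4$ by the definition of $\cK$. The lemma and the identity $\Theta H=I_d-\omega H$ give
\[
\tfrac1d\tr H\to\cK,\qquad \tfrac1d\tr\Theta H\to1-\omega\cK .
\]

\medskip\noindent\textbf{(ii) Averaging over $W$.}
Condition on $M$ and apply the lemma to the $p$ rows of $\sqrt p\,W\Theta^{1/2}$, with
\[
S=\psi_p\Theta,\qquad A=\kappa_3I_d,\qquad\zeta=\zeta_3 .
\]
Here $\kappa_3\bar G=\omega H$. By (i) and \eqref{eq:b}, $\frac1p\tr S\bar G=\frac{1+\zeta_3}{\psi_p}\cdot\frac1d\tr\Theta H\to\zeta_3$, so the lemma applies. Since $G=(\kappa_3I_d+\Theta^{1/2}W^TW\Theta^{1/2})^{-1}$, we have
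\[
I_d-\kappa_3G=\Theta^{1/2}W^T\bar RW\Theta^{1/2},\qquad I_d-\kappa_3\bar G=\Theta H .
\]
Taking $B=\Theta^{-1}$ and $B=I_d$ gives
\begin{equation}\label{eq:traces}
\tfrac1d\tr W^T\bar RW\to\cK,\qquad \tfrac1d\tr W\Theta W^T\bar R\to1-\omega\cK=\psi_n\kappa_1\zeta_1+\kappa_2\cK,
\end{equation}
where the last equality is \eqref{eq:a}.

\medskip\noindent\textbf{(iii) Averaging over the training set.}
Since $\kappa_1\cC=\Theta-\kappa_2I_d$ and $\kappa_3\bar R=I_p-W\Theta W^T\bar R$, equations \eqref{eq:traces} and \eqref{eq:c} give
\[
\tfrac1n\tr W\cC W^T\bar R\to\zeta_1,\qquad\tfrac1n\tr\bar R\to\zeta_2,\qquad\text{and so}\quad\tfrac1n\tr\Omega\bar R\to\chi-1 .
\]
Condition on the weights and apply the lemma to the $n$ vectors $\bar\varphi(x_i)$, which are $C\|W\|\|M\|$-Lipschitz in $\xi_i$. By \eqref{eq:pop} we may take
\[
S=\Omega,\qquad A=h\mu_1^2WW^T+qW\Sigma W^T+(s^2-z)I_p,\qquad\zeta=\chi-1 .
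\]
Here $G=R(q,z)$ and $\bar G=\bar R$. With $B=WW^T$ and \eqref{eq:traces}, we conclude that $K(q,z)\to\cK(q,z)$.

\paragraph{IV. Derivatives and expectations.}
On $\{q\ge0,\ z\le-\lambda\}$ we have $\|R\|\le1/\lambda$, so the second derivatives of $K$ are bounded there by a single variable $Y=O_P(1)$. For each $\epsilon>0$,
\[
\Big|\partial_qK(0,-\lambda)-\frac{K(\epsilon,-\lambda)-K(0,-\lambda)}\epsilon\Big|\le\epsilon Y .
\]
Letting $d\to\infty$ and then $\epsilon\to0$ shows that $\partial_qK\to\partial_q\cK$ at $(0,-\lambda)$. The point $(0,-\lambda-\epsilon)$ gives $\partial_zK\to\partial_z\cK$ in the same way. By \eqref{eq:reduced}, the limits \eqref{eq:test} and \eqref{eq:train} hold in probability.

Finally, $0\le\Etrain\le\cL(0)=1$, and
\[
0\le\Etest\le2+\tfrac2d\|X\|^2\av{|\varphi|^2}\le C(1+\|W\|)^4(1+\|M\|)^2 .
\]
Both errors are thus bounded in $L^2$, and the convergence holds in $L^1$.\qed

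\section{Other proofs}
\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
\paragraph{The kernel.}
For fixed $u,\tilde u\in\R^N$ and $w\sim\cN(0,I_N/N)$ put
\[
k_f(u,\tilde u)=\E_wf(w\cdot u)f(w\cdot\tilde u),\qquad
\Delta(u,\tilde u)=\max\Big\{\Big|\frac{|u|^2}N-1\Big|,\ \Big|\frac{|\tilde u|^2}N-1\Big|,\ \frac{|u\cdot\tilde u|}N\Big\}.
\]
For Lipschitz $f$ with $f_0=0$, we have
\begin{align}
|k_f(u,u)-\E f(g)^2|&\le C(\Delta+\Delta^2),\label{eq:diag}\\
|k_f(u,\tilde u)|&\le C(f_1^2\Delta+\Delta^2).\label{eq:kernel}
\end{align}
To see this, write $w\cdot u=\rho g$ and $w\cdot\tilde u=\tilde\rho\tilde g$, with $\rho=|u|/\sqrt N$, $\tilde\rho=|\tilde u|/\sqrt N$ and $g,\tilde g$ standard. Since $|\rho-1|\le\Delta$, the function $f(\rho\,\cdot)$ is within $C\Delta$ of $f$ in Gaussian $L^2$, and so is $f(\tilde\rho\,\cdot)$. This proves \eqref{eq:diag}, and with Cauchy--Schwarz it proves \eqref{eq:kernel} for $\Delta\ge\frac12$. For $\Delta<\frac12$, the correlation of $g$ and $\tilde g$ is at most $2\Delta$ in absolute value. Apply Mehler's formula to $f(\rho\,\cdot)$ and $f(\tilde\rho\,\cdot)$. In absolute value, the term $j=0$ is at most $C\Delta^2$, the term $j=1$ is at most $2\Delta(|f_1|+C\Delta)^2$, and the other terms total at most $C\Delta^2$. This proves \eqref{eq:kernel}.

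\paragraph{Two replicas.}
Let $r(\tau)=f(\tau)-f_1\tau$, and put $e=r(Zy)$, $e'=r(Zy')$. The Hermite coefficients of $r$ of orders $0$ and $1$ vanish. By \eqref{eq:kernel} and the definition of a $\gamma$-pair,
\begin{equation}\label{eq:small}
\E\,k_r(y,\tilde y)^2\le C\,\E\,\Delta(y,\tilde y)^4=O(d^{-2}),
\end{equation}
and likewise for $y'$. We write a squared bracket as an average over two samples, and integrate over the rows of $Z$ first:
\begin{equation}\label{eq:replica}
\E\|\av{eb^T}\|_F^2=\E\big[(e\cdot\tilde e)(b\cdot\tilde b)\big]=m\,\E\big[k_r(y,\tilde y)\,b\cdot\tilde b\big]=O(\sqrt d).
\end{equation}
The last step is Cauchy--Schwarz with \eqref{eq:small}. Thus $\av{eb^T}\approx0$, which is \eqref{eq:lin1}.

Both $y'$ and $y$ satisfy the hypothesis on $b$, so $\av{ey'^T}\approx0$ and $\av{e'y^T}\approx0$. As $Z$ is bounded, \eqref{eq:lin2} reduces to $\av{ee'^T}\approx\beta I_m$. For $i\ne j$, the independence of rows $i$ and $j$ of $Z$ gives
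\[
\E\av{e_ie_j'}^2=\E\big[e_i\tilde e_i\,e_j'\tilde e_j'\big]=\E\big[k_r(y,\tilde y)\,k_r(y',\tilde y')\big]=O(d^{-2}).
\]
For the diagonal, let $J$ be the Gram matrix of $(y,y',\tilde y,\tilde y')/\sqrt N$. Then
\[
\E\big(\av{e_ie_i'}-\beta\big)^2=\E\,\Phi(J),\qquad
\Phi(J)=\E_{g\sim\cN(0,J)}\big[(r(g_1)r(g_2)-\beta)(r(g_3)r(g_4)-\beta)\big].
\]
The function $\Phi$ is continuous, and $|\Phi(J)|\le C(1+\|J\|^2)$. At the block diagonal limit of $J$ the two factors are independent, and they are centered by Mehler's formula, so $\Phi$ vanishes there. Since $J$ converges in $L^4$, we get $\E\,\Phi(J)\to0$. Summing over all entries gives $\E\|\av{ee'^T}-\beta I_m\|_F^2=o(d)$.\qed

\subsection{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}
Write $\hat S=\frac1N\sum_i\phi_i\phi_i^T$, $S_0=\E[\phi_1\phi_1^T\mid\cF]$ and $\tau=\frac1N\tr GS$. Note that $0\le\tau=O_P(1)$. Let $G_i$ be $G$ with the $i$th term of $\hat S$ removed. For a bounded $\cF$-measurable matrix $Q$ put
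\[
\delta_i(Q)=\tfrac1N\phi_i^TG_iQ\phi_i-\tfrac1N\tr GQS .
\]
Given $\cF$, the vector $\phi_i$ is independent of $G_i$, and $\|G_i\|\le1/\alpha$. Therefore
\[
\E\big[|\delta_i(Q)|\,\big|\,\cF\big]\le\frac{\|Q\|}{\alpha N}\Big(2\ell\sqrt{\tr S_0}+\sqrt m\,\|S_0-S\|_F+\|S\|\Big)\to0 .
\]
The first term is Poincar\'e's bound on the standard deviation of the quadratic form, and $\tr S_0=O_P(d)$. The second term comes from replacing $S_0$ by $S$. The third comes from replacing $G_i$ by $G$, since $G_i-G$ has rank at most one and norm at most $1/\alpha$. The bound does not depend on $i$, so $\frac1N\sum_i|\delta_i(Q)|\to0$.

The Sherman--Morrison formula gives $\phi_i^TG=\phi_i^TG_i/(1+\tau+\delta_i(I))$, with a denominator of at least $1$. Hence
\[
\frac1N\tr GQ\hat S=\frac1N\sum_i\frac{\frac1N\tr GQS+\delta_i(Q)}{1+\tau+\delta_i(I)}=\frac{\frac1N\tr GQS}{1+\tau}+o_P(1).
\]
Take $Q=B\bar G$ and use $G-\bar G=\bar G\big(\frac S{1+\zeta}-\hat S\big)G$ to obtain
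\begin{equation}\label{eq:compare}
\frac1N\tr B(G-\bar G)=(\tau-\zeta)\,\frac{\frac1N\tr GB\bar GS}{(1+\tau)(1+\zeta)}+o_P(1).
\end{equation}
For $B=S$, the left side is $\tau-\zeta+o_P(1)$ by hypothesis. The fraction then lies in $[0,\frac\tau{1+\tau}]$, because $0\preceq S\bar GS\preceq(1+\zeta)S$. It follows that $|\tau-\zeta|/(1+\tau)\to0$, so $\tau\to\zeta$. Now \eqref{eq:compare} gives the result for every $B$.\qed

\subsection{The positive solution}\label{app:solution}
Let $q\ge0$ and $z<0$. To a positive solution of \eqref{eq:system} associate the positive vector
\[
u=\Big(\frac1\chi,\ \frac1\omega,\ \omega\cK,\ \frac1{1+\zeta_4}\Big),\qquad\text{and put}\quad \Lambda=u_2u_3(1-\nu_1^2+\nu_1^2u_4).
\]
Regard $\kappa_1=a^2(\mu_1^2u_1+q)$ and $\kappa_3=s^2+v^2u_1-z$ as functions of $u_1$. Comparing \eqref{eq:a} with \eqref{eq:d} gives $\psi_n\zeta_1=\Lambda$. Equation \eqref{eq:b} reads $1-u_3=\psi_p-\kappa_3u_2$, and comparing \eqref{eq:a} with \eqref{eq:c} then gives $\psi_n\zeta_2=u_2$. Thus
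\begin{equation}\label{eq:inverse}
\zeta=\Big(\frac\Lambda{\psi_n},\ \frac{u_2}{\psi_n},\ \frac{\psi_p}{\kappa_3u_2}-1,\ \frac1{u_4}-1\Big).
\end{equation}
With $T=\kappa_1\Lambda+\kappa_2u_2u_3$, the definition of $\chi$, equations \eqref{eq:c} and \eqref{eq:a}, and the definition of $\cK$ become
\begin{equation}\label{eq:u}
\begin{aligned}
u_1(\psi_n+a^2\mu_1^2\Lambda+v^2u_2)&=\psi_n,&\qquad \kappa_3u_2+T&=\psi_p,\\
u_3+T&=1,& u_4(\psi_D+\nu_1^2\kappa_1u_2u_3)&=\psi_D .
\end{aligned}
\end{equation}
Conversely, let $u$ be a positive solution of \eqref{eq:u}. Then \eqref{eq:inverse} defines a positive $\zeta$ with $\chi=1/u_1$, $\omega=1/u_2$ and $\cK=u_2u_3$, and substitution shows that it solves \eqref{eq:system}.

Equations \eqref{eq:u} say exactly that $u$ is a critical point of
\[
\psi_nu_1+\kappa_3u_2+u_3+\psi_Du_4+T-\psi_n\log u_1-\psi_p\log u_2-\log u_3-\psi_D\log u_4 .
\]
The polynomial part has non-negative coefficients, and each monomial $u_i$ occurs in it with a positive coefficient. In the variables $\log u_i$, the function is therefore coercive and has a positive definite Hessian. So it has exactly one critical point. By the analytic implicit function theorem, this point extends analytically in $(q,z)$ to a neighborhood of $(0,-\lambda)$, and by \eqref{eq:inverse} so does $\zeta$.\qed

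\end{document}
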